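# A Length Barrier for Sparse Additive Ordinary Differential Equations Observed Along One Trajectory, Sharp up to Small Perturbations

Claude

*Autonomous unpublished manuscript*

Sparse additive ordinary differential equation (SA-ODE) models are used to infer nonlinear gene regulation from a single time course. Existing guarantees either place no geometric condition on the trajectory or assume that its Gram matrices are well conditioned. We identify a geometric condition that every method needs, for a fixed number of genes, Gaussian errors, and at most $q$ regulators per target. Call a trajectory short if some set of at most $2q$ genes, after monotone changes of scale, traces a curve whose length in the maximum norm is less than the sum of its coordinate ranges. On every infinitely differentiable short trajectory, no estimator recovers the regulation functions at any polynomial rate, however many bounded derivatives they have. On analytic ones, the minimax risk is at least a negative power of $\log n$. Conversely, when the regulators are treated as inputs, every trajectory that is not short is a limit, in variation norm, of polynomial curves on which sufficiently smooth functions can be estimated at a nearly parametric rate. For cosine regulators with almost any periods, the threshold is exact without perturbation.

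KEY WORDS: Concurvity; Gene regulatory networks; Hall's theorem; Minimax lower bounds; Nyquist density; Severely ill-posed problems.

## 1. INTRODUCTION

A time course experiment shows a gene regulatory network along one curve in its state space. To learn nonlinear regulation from such data, Wu et al. (2014) introduced the SA-ODE model

$$X_k'(t)=\mu_k+\sum_{j=1}^p f_{kj}(X_j(t)),\qquad k=1,\dots,p, \tag{1.1}$$

in which each equation has few nonzero components. They smooth the data and then fit one equation at a time by the adaptive group LASSO. Their Theorem 3 asserts that components of smoothness $\varrho$ are recovered with squared error $O_p(n^{-2\varrho/(2\varrho+1)})$. Smoothness is their only requirement on the shape of the trajectory.

We also consider one equation at a time. Given candidate regulators $X=(X_1,\dots,X_p)$ on $[0,1]$, a target gene follows

$$X_0'(t)=\mu+\sum_{j=1}^p f_j(X_j(t)),\qquad X_0(0)=0, \tag{1.2}$$

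where at most $q$ of the $f_j$ are nonzero. The data are

$$Y_j(t_i)=X_j(t_i)+\varepsilon_{ji},\qquad 0\le j\le p,\quad 1\le i\le n. \tag{1.3}$$

For which $X$ can the $f_j$ be estimated at any polynomial rate?

Some condition is needed. If two regulators are strictly monotone, then every function of one is a function of the other. This is the concurvity of Buja, Hastie, and Tibshirani (1989). Chen, Shojaie, and Witten (2017) excluded it by assuming eigenvalue and irrepresentability bounds, and Dai and Li (2022) monitored it with collinearity indices. Neither article determines how much motion the regulators need.

Several other lines of work are related. Schötz and Siebel (2024) proved minimax lower bounds for unstructured vector fields, in terms of the sampling times and the coverage of the state space. Uniqueness from trajectories has been studied for continuous and analytic fields (Shumaylov et al. 2025), for unknown coefficients of analytic systems (Boullé et al. 2026), and through differential algebra (Loman, Browning, and Baker 2026). Representation and approximation by sums of univariate functions on a given set are surveyed by Ismailov (2020). We know of no earlier criterion for the rate at which additive components can be estimated along a general curve.

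In this article we introduce a length index $\Lambda(X)$ and show that its critical value is exactly 1.

- If $X$ is infinitely differentiable and $\Lambda(X)<1$, no polynomial rate is possible (Theorem 1). The regulators may turn any number of times, and no genericity is assumed. The obstruction persists under feedback (Corollary 1).
- If $\Lambda(X)\ge1$, then arbitrarily close to $X$ in variation norm there is a $C^r$-open set of trajectories on which the components are stably determined (Theorem 2).

Thus $\{\Lambda\ge1\}$ is precisely the closure of the set of smooth trajectories that admit a polynomial rate (Theorem 3).

The proofs adapt several known ideas. The lower bound is a dimension count in the spirit of Landau (1967), with a sampling formula of the type studied by Schmeisser and Stenger (2007). Path length plays a similar role in the mobile sampling of bandlimited fields (Gröchenig et al. 2015). The converse uses the ascending auction of Demange, Gale, and Sotomayor (1986), and the link between unique optimal assignments and strict dual potentials (see Butkovič 2010). Differentiating a functional equation and bounding the unknown derivative by its own supremum is a familiar device; see, for example, Paneah (2005).

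Section 2 defines the index and gives the construction behind the converse. Section 3 states the results, Section 4 applies them to oscillating regulators, and Section 5 lists open questions. Proofs are in the Appendix.

## 2. LENGTH INDEX AND CONSTRUCTION OF STABLE TRAJECTORIES

A *trajectory* is an absolutely continuous map $X:[0,1]\to\mathbb R^p$ with no constant coordinate. Write

$$R_j=X_j([0,1]),\qquad A_Xf=\sum_j f_j\circ X_j,\qquad \|X\|_{\rm var}=\max_j|X_j(0)|+\int_0^1\max_j|X_j'|\,dt .$$

The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of the derivatives of orders $0,\dots,r$.

A set $S$ of genes is *admissible* if $1\le|S|\le2q$. A *weight* on $S$ is a family $\omega=(\omega_j)_{j\in S}$ of positive Borel functions on $\mathbb R$, bounded away from zero and infinity. Put

$$L_X(\omega)=\int_0^1\max_{j\in S}\omega_j(X_j(t))|X_j'(t)|\,dt,\qquad V_X(\omega)=\sum_{j\in S}\int_{R_j}\omega_j(x)\,dx. \tag{2.1}$$

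If $g_j(x)=\int_0^x\omega_j$, then $L_X(\omega)$ is the length of the curve $(g_j\circ X_j)_{j\in S}$ in the maximum norm, and $V_X(\omega)$ is the sum of its coordinate ranges. The *length index* is

$$\Lambda_S(X)=\inf_\omega\frac{L_X(\omega)}{V_X(\omega)},\qquad \Lambda(X)=\min_{S\text{ admissible}}\Lambda_S(X). \tag{2.2}$$

A $C^r$ trajectory $X$ is *stable of order $r$* if there is a constant $C$ such that

$$\max_j\sup_t|f_j(X_j(t))-f_j(X_j(0))|\le C\|\mu+A_Xf\|_{C^r[0,1]} \tag{2.3}$$

for all $\mu\in\mathbb R$ and all $f_1,\dots,f_p\in C^r(\mathbb R)$ of which at most $2q$ are nonzero.

For the rest of this section, let $\Lambda(X)\ge1$ and $0<\epsilon<1$. Steps I–IV build a stable trajectory near $X$, and Step V defines an estimator. The guiding observation is that $r$ differentiations of $A_Xf$ multiply $f_j^{(r)}$ by $(X_j')^r$, so that the fastest gene dominates. We seek scales on which every gene crosses each of its levels at least once while it is strictly the fastest.

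### 2.1 Step I. Polygonal Approximation

Fix an integer $B$ with $B\epsilon>\|X\|_{\rm var}+2$. Approximate $X'$ in $L^1$ by a step function with rational breakpoints and nonzero entries. Take a large integer $K$, put $b=1+1/K$, and round the entries to $\{\pm b^k:k\in\mathbb Z\}$. Integrating from a rational point near $X(0)$ gives a piecewise affine trajectory $P$ with rational vertices.

By Lemma A.1(ii), we can arrange that $\|P-X\|_{\rm var}<\epsilon$ and that, on every admissible set,

$$L_P(\omega)-V_P(\omega)\ge-1\quad\text{whenever all }\omega_j\text{ take values in }[1,e^B]. \tag{2.4}$$

### 2.2 Step II. Ascending Weights

Fix an admissible $S$. Let the $\omega_j$ be step functions with finitely many rational breakpoints and values in $\{1,b,b^2,\dots\}$. Define

$$g_j(x)=\int_0^x\omega_j,\qquad s(t)=\int_0^t\max_{j\in S}\omega_j(P_j)|P_j'|.$$

Call a time *special* if it is a vertex time of $P$ (including 0 and 1), or if $P_j(t)$ is a breakpoint of $\omega_j$ for some $j\in S$. There are finitely many special times, and all are rational. Choose an integer $N$ such that $s$ and all $g_j\circ P_j$ take values in $(2/N)\mathbb Z$ at these times.

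The *time cells* are the components of $\{t:Ns(t)\notin\mathbb Z\}$. The *level cells* of gene $j$ are the components of $\{x\in P_j([0,1]):Ng_j(x)\notin\mathbb Z\}$. Cells of different genes are regarded as distinct. Each $\omega_j$ is constant on its level cells, and each weighted speed $\omega_j(P_j)|P_j'|$ is constant on time cells.

Suppose that gene $j$ has maximal weighted speed on a time cell $I$, possibly tied with other genes. Then

$$g_j\circ P_j=\pm s+c\ \text{ on } I,\qquad c\in(2/N)\mathbb Z. \tag{2.5}$$

Hence $P_j(I)$ is a level cell of gene $j$, and we join it to $I$. This defines a finite bipartite graph $\mathcal G$. Let $Nd$ be the number of level cells missed by a maximum matching. These cells have total length at most $d$, because $\omega_j\ge1$.

The defect form of Hall's theorem (Ore 1955) gives a set $\mathcal C$ of level cells whose set of neighbors satisfies $|\mathcal C|-|\mathcal N(\mathcal C)|=Nd$. Start from $\omega\equiv1$. As long as $d\ge\epsilon$, multiply $\omega$ by $b$ on the cells of $\mathcal C$ and rebuild the graph. Lemma A.4(i) shows that this procedure stops. Denote the final weight and graph by $\omega^S$ and $\mathcal G^S$.

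### 2.3 Step III. Breaking Ties

Lemma A.4(ii) provides one step function $\xi:[0,1]\to\mathbb R^p$ that serves all admissible sets. For each $S$, after $N$ is replaced by a multiple, $\xi$ is constant on time cells. Moreover, there are a maximum matching and functions $v_j$, constant on level cells and zero elsewhere, with the following property. If $I$ is matched to a cell of gene $j$ and is also joined to a cell of gene $i\ne j$, then

$$v_j(P_j(t))+\xi_j(t)>v_i(P_i(t))+\xi_i(t),\qquad t\in I. \tag{2.6}$$

For small $\eta>0$, define

$$Q(0)=P(0),\qquad Q_j'=e^{\eta\xi_j}P_j',\qquad \tilde\omega_j^S=e^{\eta v_j}\omega_j^S,\qquad R_j^Q=Q_j([0,1]).$$

A level $x$ of gene $j\in S$ is *led* if $x=Q_j(t)$ at some nonvertex time $t$ such that every $\tilde\omega_i^S$ is constant near $Q_i(t)$ and

$$\tilde\omega_j^S(Q_j(t))|Q_j'(t)|>\tilde\omega_i^S(Q_i(t))|Q_i'(t)|,\qquad i\in S\setminus\{j\}. \tag{2.7}$$

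The led levels form a finite union of open intervals. By Lemma A.4(iii), we can fix $\eta$ such that $\|Q-P\|_{\rm var}<\epsilon$ and, for each $S$, the unled levels in the ranges $R_j^Q$, $j\in S$, have total length less than $\epsilon$.

### 2.4 Step IV. Excursions and Smoothing

Let $D_j\subset R_j^Q$ consist of the levels that are unled for some admissible $S\ni j$. It is a finite union of closed intervals and points, and it contains both ends of $R_j^Q$. The total length of all the $D_j$ is at most $2^p\epsilon$.

A *$j$-excursion over $[y,y']$* holds the other coordinates fixed while coordinate $j$ moves

$$y\ \to\ y-2\delta\ \to\ y'+2\delta\ \to\ y .$$

For each component $[y,y']$ of each $D_j$, mark a time at which $Q_j=y$ and insert this excursion there. At each marked time $t$, also insert an $i$-excursion over $\{Q_i(t)\}$ for every gene $i$. For small $\delta>0$, the excursions have total length at most $(2^{p+1}+1)\epsilon$.

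Let $X^*$ traverse the resulting polygonal path in an infinitely differentiable way, with nonzero velocity inside each edge and all derivatives zero at the vertices. Give the excursions very short time intervals. On the other edges, choose velocities close to $Q'$ in $L^1$. We then obtain

$$\|X^*-X\|_{\rm var}<(2^{p+1}+4)\epsilon. \tag{2.8}$$

### 2.5 Step V. Estimation

Let $\mathcal F_\varrho$ be the set of $(\mu,f)$ with $|\mu|\le1$, $\|f_j\|_{C^\varrho(\mathbb R)}\le1$, and at most $q$ nonzero components. Given data from any trajectory, let $\hat X_j$ be the local polynomial estimate of degree $\varrho$ with the triangular kernel and bandwidth $(\log n/n)^{1/(2\varrho+3)}$. Choose $(\hat\mu,\hat f)\in\mathcal F_\varrho$ measurably so that it minimizes, to within $1/n$,

$$\sup_t\Big|\hat X_0(t)-\int_0^t(\mu+A_{\hat X}f)\Big|. \tag{2.9}$$

This estimator uses neither the true trajectory nor the weights.

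## 3. THEORETICAL RESULTS

We work under the following conditions.

*Assumption A.*

(A1) The integers $p\ge2$, $q\ge1$, and $\varrho\ge1$ are fixed.

(A2) The $\varepsilon_{ji}$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and $t_i=i/n$.

Error is measured only on levels that are visited, and only up to additive constants:

$$\|f\|_X^2=\sum_j\min_{c\in\mathbb R}\int_{R_j}(f_j-c)^2dx,\qquad \mathcal R_n(X,\varrho)=\inf_{\hat f}\sup_{\mathcal F_\varrho}\mathrm E\|\hat f-f\|_X^2. \tag{3.1}$$

The infimum includes estimators that know $X$ exactly. The *size* of $f_j$ is the square root of its term in $\|f\|_X^2$. We write $C_b^\infty$ for the functions on $\mathbb R$ whose derivatives of all orders $k\ge0$ are bounded.

**Theorem 1.** Let $\Lambda(X)<1$.

(i) If $X\in C^{\nu+1}$ for an integer $\nu\ge1$, then $n^\alpha\mathcal R_n(X,\varrho)\to\infty$ for every $\alpha>\varrho/(\varrho+\nu)$. In particular, if $X\in C^\infty$, this holds for every $\alpha>0$.

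(ii) If $X$ is real analytic on $[0,1]$, then $\mathcal R_n(X,\varrho)\ge c(\log n)^{-2\varrho}$ for some $c>0$ and all large $n$.

**Corollary 1.** Let $X\in C^\infty$, and let $\Lambda_S(X)<1$ for a set $S$ with $|S|\le q$.

(i) For every sequence of estimators there is a fixed $f$ for which $\|\hat f-f\|_X^2$ is not $O_p(n^{-\alpha})$ for any $\alpha>0$. Its components belong to $C_b^\infty$, have positive size for $j\in S$, and vanish otherwise.

(ii) For any $\varrho$ and $\alpha>0$, no procedure selects the regulators consistently, uniformly over the members of $\mathcal F_\varrho$ whose nonzero components have size at least $n^{-\alpha}$.

(iii) Suppose that $X$ solves the closed system (1.1) with components in $C_b^\infty$, that $X_1,\dots,X_p$ are observed as in (1.3), and that $S$ is the regulator set of gene $k$. For any $\varrho$ and $\alpha>0$, there are perturbations $\Delta_n$ of $(f_{kj})_{j\in S}$ with $\|\Delta_n\|_{C^\varrho}\to0$ and $n^\alpha\|\Delta_n\|_X^2\to\infty$ that cannot be detected. That is, with the initial value held fixed, the total variation distance between the two laws of the data tends to zero.

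**Theorem 2.**

(i) Let $\Lambda(X)\ge1$. Every $\|\cdot\|_{\rm var}$-neighborhood of $X$ contains, for some $r\ge1$, a nonempty open ball of $C^r([0,1];\mathbb R^p)$ whose members are all stable of order $r$.

(ii) If a trajectory $Z\in C^{\varrho+1}$ is stable of order $r<\varrho$, then, with $Z$ as the regulator trajectory, the estimator of Step V satisfies

$$\sup_{\mathcal F_\varrho}\mathrm E\|\hat f-f\|_Z^2=O\Big\{\Big(\frac{\log n}{n}\Big)^{2(\varrho-r)/(2\varrho+3)}\Big\}.$$

The ball in part (i) contains polynomial curves. On each of them, the exponent in part (ii) tends to the parametric value 1 as $\varrho\to\infty$.

**Theorem 3.** Call a $C^\infty$ trajectory $Z$ *learnable* if $\mathcal R_n(Z,\varrho)=O(n^{-\alpha})$ for some $\varrho$ and some $\alpha>0$. A trajectory $X$ is a $\|\cdot\|_{\rm var}$-limit of learnable trajectories if and only if $\Lambda(X)\ge1$.

*Remark 1.* The proofs of Theorem 1 and Corollary 1 apply to any fixed design, and to random times drawn independently of the errors. Hence no estimator attains the rate in Theorem 3 of Wu et al. (2014) under their assumptions alone. Their argument bounds an eigenvalue by Lemma 3 of Huang, Horowitz, and Wei (2010), whose covariates have a joint density. Points on a smooth curve in two or more dimensions do not. Under the relation $\nu\ge3\varrho$ assumed by Wu et al., Theorem 1 gives a risk of at least $n^{-1/4-o(1)}$ on every $C^{\nu+1}$ trajectory with $\Lambda<1$.

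*Remark 2.* The passage to limits in Theorem 3 cannot be omitted. Two identical genes that cross every level at least $k$ times have index at least $k/2$, yet their effects cannot be separated. The choice of norm also matters. A trajectory that moves one gene at a time has $\Lambda\ge1$, and such trajectories are uniformly dense. Every trajectory is therefore a *uniform* limit of learnable ones.

*Remark 3.* In Theorem 2, the order $r$ and the constants depend on the neighborhood. The approximating curves are inputs to (1.2). We do not claim that they solve a closed $q$-sparse system in the same $p$ variables.

## 4. APPLICATION: OSCILLATING REGULATORS

One weight is enough to certify that $\Lambda<1$. Suppose that $|X_j'|\le\psi_j(X_j)$ for bounded Borel functions $\psi_j\ge0$, and let $T_j=\int_{R_j}dx/\psi_j(x)$. This is the time gene $j$ needs to cross its range at its speed limit. Taking $\omega_j=\min(k,1/\psi_j)$ and letting $k\to\infty$ gives

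$$\Lambda_S(X)\le\Big(\sum_{j\in S}T_j\Big)^{-1}. \tag{4.1}$$

For a polynomial rate on a $C^\infty$ trajectory, the experiment must therefore be long enough for the genes of $S$ to cross their ranges one after another, even if they actually move together. For cosine regulators, this requirement is almost always sufficient.

**Proposition 1.** Let $X_j(t)=\cos(\pi t/T_j)$ with $0<T_j\le1$, and let $T^*$ be the largest value of $\sum_{j\in S}T_j$ over admissible $S$.

(i) If $T^*>1$, then $\mathcal R_n(X,\varrho)\ge c(\log n)^{-2\varrho}$ for all large $n$.

(ii) For Lebesgue-almost every $(T_1,\dots,T_p)$ with $T^*\le1$, the trajectory is stable of order $4q$. Thus Theorem 2(ii) applies whenever $\varrho>4q$.

For example, suppose that $p\ge2q$ and the periods are nearly equal. The transition then occurs at about $q$ complete cycles. With fewer cycles, denser sampling improves the risk at most logarithmically. The sum of periods also governs the uniqueness theorems of Fine and Wilf (1965), and part (ii) is a quantitative statement of that kind.

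## 5. CONCLUDING REMARKS

For smooth trajectories, $\Lambda\ge1$ is necessary for any polynomial rate in the SA-ODE equation (1.2). It is also the strongest necessary condition that is closed in variation norm. Since a single weight certifies failure, the condition can be examined without choosing a basis or an estimator.

Three questions remain open. First, we have not shown that the logarithmic bound is attained, and $\Lambda<1$ may even force exact nonidentifiability. Second, we do not know whether the approximation in Theorem 2 can be made in $C^1$ when $\Lambda>1$. Third, it would be useful to bound the order of stability in terms of the margin $\Lambda-1$.

## APPENDIX: PROOFS

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $M$, or $f$.

**Lemma A.1.**

(i) If $\Lambda_S(X)<1$, then $L_X(\omega)<V_X(\omega)$ for a continuous weight such that each $\omega_j$ is a polynomial near $R_j$. The set $\{\Lambda<1\}$ is open in $\|\cdot\|_{\rm var}$.

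(ii) If $\Lambda(X)\ge1$ and $B>0$, then (2.4) holds for all trajectories $P$ that are sufficiently close to $X$ in the supremum norm.

*Proof.* (i) Let $N_j(x)$ be the number of times at which $X_j=x$. By the area formula, $N_j$ is integrable and

$$|L_X(\omega)-L_X(\bar\omega)|\le\sum_j\int|\omega_j-\bar\omega_j|N_j\,dx .$$

Mollification and dominated convergence give a continuous weight with $L_X<V_X$. The Weierstrass theorem then gives one that is polynomial near the ranges. For a continuous weight, both quantities in (2.1) are continuous in $X$ with respect to $\|\cdot\|_{\rm var}$. This proves openness.

(ii) Otherwise, there are an admissible $S$, trajectories $P^k\to X$ uniformly, and weights $\omega^k$ with values in $[1,e^B]$ that violate (2.4). Along a subsequence, their primitives $g_j^k$ converge locally uniformly to the primitives $g_j$ of a weight $\omega$ with values in $[1,e^B]$. Thus $g_j^k\circ P_j^k\to g_j\circ X_j$ uniformly. Under uniform convergence, coordinate ranges converge and length is lower semicontinuous. Hence $L_X(\omega)-V_X(\omega)\le-1$, contradicting $\Lambda_S(X)\ge1$. □

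**Lemma A.2.** Let $0<\theta<1$, $\kappa=(1-\theta)/2$, $x\in\mathbb R$, and $M,\rho>0$ with $M\rho\ge\pi$. Let $H$ be holomorphic on $|z-x|<3\rho$, with $|H(z)|\le C_0e^{\theta M|\operatorname{Im}z|}$. Then

$$|H(x)|\le\sum_{z\in(\pi/M)\mathbb Z,\ |z-x|\le2\rho}|H(z)|+6C_0e^{-\kappa M\rho}.$$

*Proof.* We may assume that $\sin Mx\ne0$. Integrate

$$\frac{H(z)\exp\{-\kappa M(z-x)^2/\rho\}}{(z-x)\sin Mz}$$

around a rectangle containing $x$. Its horizontal sides are $\operatorname{Im}z=\pm\rho$. Its vertical sides have $\operatorname{Re}z\in(\pi/M)(\mathbb Z+1/2)$ and lie at distance between $\rho$ and $2\rho$ from $x$.

On this contour, $|\sin Mz|\ge e^{M|\operatorname{Im}z|}/3$. The integrand is therefore bounded by

$$\frac{3C_0}{\rho}\exp\big[-\kappa M\{|\operatorname{Im}z|+(\operatorname{Re}z-x)^2/\rho\}\big]\le\frac{3C_0}{\rho}e^{-\kappa M\rho}.$$

The perimeter is at most $12\rho$. The residue at $x$ is $H(x)/\sin Mx$. The residue at a zero $z$ of $\sin Mz$ has modulus at most $|H(z)|/(M|z-x|)$. Multiply the residue identity by $\sin Mx$ and use $|\sin Mx|\le\min(1,M|z-x|)$. □

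**Lemma A.3.** Let $X\in C^{\nu+1}$, $\nu\ge1$, and $\Lambda_S(X)<1$. For every large $M$, there are $u_j\in C_b^\infty$, zero for $j\notin S$, such that

$$\|u\|_X\ge c,\qquad \|u_j\|_{C^k}\le C_kM^k\ \ (k\ge0),\qquad \|A_Xu\|_\infty\le CM^{-\nu}(\log M)^{2\nu+4}.$$

If $X$ is analytic, the last bound can be replaced by $Ce^{-cM}$.

*Proof. Change of scales.* Take the weight from Lemma A.1(i). Let $g_j$ be a polynomial with $g_j'=\omega_j$ near $R_j$, and put $\ell_j=\int_{R_j}\omega_j$ and $V=\sum_j\ell_j$. Choose a polynomial $w>\max_j|(g_j\circ X_j)'|$ on $[0,1]$ with $\int_0^1w<V$, and set $s(t)=\int_0^tw$.

Extend $X$ slightly beyond $[0,1]$ with the same regularity, and put $G_j=g_j\circ X_j\circ s^{-1}$. There are $\rho_0>0$ and $\theta_0<1$ such that $J=[-3\rho_0,s(1)+3\rho_0]$ has length $|J|<V$ and $|G_j'|\le\theta_0$ on $J$.

*Dimension count.* Let $U_j$ range over the real trigonometric polynomials of period $\ell_j$, mean zero, and degree at most $m_j=\lfloor M\ell_j/(2\pi)\rfloor$. The tuples $(U_j)_{j\in S}$ form a space of dimension at least $MV/\pi-2p$. Require

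$$H:=\sum_{j\in S}U_j\circ G_j=0\quad\text{on }J\cap(\pi/M)\mathbb Z. \tag{A.1}$$

These are at most $M|J|/\pi+1$ linear conditions. They leave a subspace of dimension $d_M\ge cM$.

Sample each $U_j$ at $8m_j$ equally spaced points of a period. By Bernstein's inequality, $\|U_j\|_\infty$ is at most twice the largest absolute sample. Also, the sample mean of $U_j^2$ equals its mean over the period.

The elements of our subspace whose samples all lie in $[-1,1]$ form a compact polytope of dimension $d_M$. At a vertex, at least $d_M$ samples equal $\pm1$. Choosing a vertex gives

$$\|U_j\|_\infty\le2,\qquad \sum_j\int_0^{\ell_j}U_j^2\ge\frac{\pi d_M}{4M}\ge c .$$

Let $u_j=\chi_j\cdot(U_j\circ g_j)$, where $\chi_j$ is a fixed smooth, compactly supported function equal to 1 on $R_j$. The derivative bounds follow from Bernstein's inequality. Since $g_j(R_j)$ is a full period and $U_j$ has mean zero, a change of variables gives $\|u\|_X\ge c$.

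*Smallness along the curve.* We have $A_Xu=H\circ s$, so it remains to bound $H(x)$ uniformly for $x\in[0,s(1)]$. Fix $\theta\in(\theta_0,1)$. The maximum principle gives $|U_j(z)|\le2e^{M|\operatorname{Im}z|}$ on $\mathbb C$.

If $X$ is analytic, there is a fixed $\rho\le\rho_0$ such that every $G_j$ extends to $|z-x|<3\rho$ with $|G_j'|\le\theta$. Since $G_j$ is real on the real axis, $|\operatorname{Im}G_j(z)|\le\theta|\operatorname{Im}z|$ there. Lemma A.2 and (A.1) yield $|H(x)|\le Ce^{-cM}$.

In general, take $\rho=(\log M)^2/M$. Define $\tilde H$ by replacing each $G_j$ with its Taylor polynomial of degree $\nu$ at $x$. For large $M$, these polynomials have derivative at most $\theta$ in modulus on $|z-x|<3\rho$, so Lemma A.2 applies to $\tilde H$. We have $\tilde H(x)=H(x)$. By (A.1), $|\tilde H|\le CM\rho^{\nu+1}$ at each of the $O(M\rho)$ nodes involved. Therefore

$$|H(x)|\le CM^2\rho^{\nu+2}+Ce^{-\kappa(\log M)^2},$$

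which is the required bound. □

*Proof of Theorem 1.* Choose an admissible $S$ with $\Lambda_S(X)<1$, and split it into sets $S_0$ and $S_1$ of size at most $q$. Take $u$ from Lemma A.3 and put $a=M^{-\varrho}/C_\varrho$. Let $f^0$ equal $-au$ on $S_0$, and let $f^1$ equal $au$ on $S_1$. Set all other components and both intercepts to zero.

Both models belong to $\mathcal F_\varrho$, and $\|f^1-f^0\|_X\ge ca$. Their targets differ by at most $a\|A_Xu\|_\infty$. The Kullback–Leibler divergence between their laws is thus at most

$$na^2\|A_Xu\|_\infty^2/(2\sigma^2). \tag{A.2}$$

If (A.2) tends to zero, so does the total variation distance. Every estimator then errs by at least $\|f^1-f^0\|_X/2$ with probability at least $1/2-o(1)$ under one of the two models. Hence $\mathcal R_n\ge cM^{-2\varrho}$.

For (i), take $M=n^{\beta/(2\varrho)}$ with $\varrho/(\varrho+\nu)<\beta<\alpha$. For (ii), take $M=C\log n$ with $C$ large. In both cases (A.2) tends to zero. □

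*Proof of Corollary 1.* Given $\varrho$ and $\alpha$, choose $0<\gamma<\alpha/(2\varrho+2)$. Apply Lemma A.3 with $\nu>1/\gamma$ and $M=n^\gamma$, and put $\Delta_n=M^{-\varrho-1}u$. Then

$$\|\Delta_n\|_{C^\varrho}\to0,\qquad n^\alpha\|\Delta_n\|_X^2\to\infty,\qquad n\|A_X\Delta_n\|_\infty^2\to0. \tag{A.3}$$

In model (1.2), the total variation distance between the laws under $f$ and $f+\Delta_n$ therefore tends to zero, uniformly in $f$.

(i) Fix $\mu=0$. In the Fréchet space $(C_b^\infty)^S$, let

$$E_k=\{f:\ \mathrm P_f(\|\hat f-f\|_X^2>n^{-1/k})\le1/3\ \text{ for all }n\ge k\}.$$

Any $f$ with a polynomial $O_p$ rate lies in some $E_k$. Each $E_k$ is closed, by Fatou's lemma and the continuity of $f\mapsto\mathrm P_f$ in total variation.

Suppose that $f$ is an interior point of $E_k$. Then (A.3), with $\varrho$ large and $\alpha=1/k$, gives $f+\Delta_n\in E_k$ for large $n$. The events that $\hat f$ is within $n^{-1/(2k)}$ of $f$ and of $f+\Delta_n$ are eventually disjoint. Each has probability at least $2/3$ under its own model, which is impossible when the total variation distance tends to zero.

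Thus every $E_k$ is nowhere dense. So is the set on which some component has size zero. Baire's theorem supplies an $f$ outside all these sets.

(ii) Let $j^*$ index the component of $\Delta_n$ of largest size. On $S\setminus\{j^*\}$, let $f$ have fixed components of positive size and $C^\varrho$ norm at most $1/2$. Let all its other components vanish. For large $n$, both $f$ and $f+\Delta_n$ lie in the stated class. Their regulator sets differ, while their laws merge.

(iii) Let $F$ and $\tilde F$ be the original and perturbed vector fields, with solutions $X$ and $\tilde X$. If $e_k$ is the $k$th unit vector, then

$$(\tilde X-X)'=\tilde F(\tilde X)-\tilde F(X)+(A_X\Delta_n)e_k .$$

The Lipschitz constants of $\tilde F$ are bounded in $n$. Gronwall's inequality gives $\|\tilde X-X\|_\infty\le C\|A_X\Delta_n\|_\infty$. By (A.3), the divergence between the laws tends to zero. □

**Lemma A.4.** In the construction of Section 2:

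(i) the procedure of Step II stops;

(ii) a function $\xi$, maximum matchings, and functions $v_j$ satisfying (2.6) exist;

(iii) for each admissible $S$ and all small $\eta>0$, the unled levels have total length less than $\epsilon$.

*Proof.* (i) Each level cell contributes $1/N$ to $V_P$, and each time cell contributes $1/N$ to $L_P$. One round therefore increases $V_P$ by $(b-1)|\mathcal C|/N$.

On time cells in $\mathcal N(\mathcal C)$, the maximal weighted speed is multiplied by $b$. On the other time cells it is unchanged. Indeed, the maximizing genes keep their weights there. All weighted speeds are powers of $b$, so the remaining genes were slower by a factor of at least $b$.

Thus $L_P-V_P$ decreases by exactly $(b-1)d\ge\epsilon/K$ in each round. After $BK$ rounds, the weights would be at most $b^{BK}\le e^B$, while

$$L_P-V_P\le\|X\|_{\rm var}+1-B\epsilon<-1 .$$

This contradicts (2.4).

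(ii) Number the edges of $\mathcal G^S$ by $e=1,2,\dots$. If edge $e$ joins $I$ to a cell of gene $j$, put $\xi_j^S=2^e$ on $I$. Put $\xi_j^S=0$ elsewhere. All breakpoints are rational. For each $S$, we can therefore replace $N$ by a multiple $kN$ so that every $\xi^{S'}$ is constant on the new time cells.

By (2.5), edges preserve the distance of $s$ or $g_j$ from $(2/N)\mathbb Z$. This distance parametrizes each old cell by $(0,1/N)$. Consequently, the new graph consists of $k$ disjoint copies of $\mathcal G^S$, and $d$ is unchanged.

Set $\xi=\sum_{S'}c_{S'}\xi^{S'}$. Give the edge from $I$ to a cell $\lambda$ of gene $j$ the score $W(\lambda,I)=\xi_j|_I$. Within one copy of $\mathcal G^S$, the difference between the total scores of two distinct matchings is a linear form in $(c_{S'})$. Its coefficient of $c_S$ is nonzero, by uniqueness of binary expansions. Choose $(c_{S'})$ outside the finitely many resulting hyperplanes. Every copy then has a unique maximum matching of highest score. Let $I(\lambda)$ denote the partner of a matched cell $\lambda$.

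For distinct matched cells such that $\lambda'$ is joined to $I(\lambda)$, draw an arc $\lambda\to\lambda'$ with gain

$$W(\lambda',I(\lambda))-W(\lambda,I(\lambda)).$$

Exchanging partners along a simple directed cycle gives another maximum matching. Every cycle therefore has negative total gain. Add $\gamma>0$ to all gains, with $\gamma$ small enough to preserve this property.

Let $v(\lambda)$ be the largest total gain of a walk from $\lambda$, the empty walk included. It is finite, and on every arc

$$v(\lambda)+W(\lambda,I(\lambda))\ge v(\lambda')+W(\lambda',I(\lambda))+\gamma .$$

Assign sufficiently negative values of $v$ to the unmatched cells. This gives (2.6).

(iii) Let $x$ lie in a matched cell $\lambda$ of gene $j$, and let $t\in I(\lambda)$ satisfy $P_j(t)=x$. Except for finitely many $x$, every $P_i(t)$, $i\in S$, lies in an open level cell. As $\eta\to0$, there are then times $t_\eta\to t$ with $Q_j(t_\eta)=x$, and each $Q_i(t_\eta)$ eventually lies in the same cell as $P_i(t)$.

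At $t_\eta$, inequality (2.7) follows from (2.6) for the genes that were tied with $j$. For the other genes, the ratio of its two sides is at least $be^{-C\eta}>1$. Hence $x$ is led for all small $\eta>0$.

The ranges of $Q$ converge to those of $P$. By dominated convergence, the limit superior of the unled length is at most the length of the unmatched cells. This is at most $d<\epsilon$. □

*Proof of Theorem 2.* (i) In view of (2.8), it suffices to find $r$ such that every $Z$ close enough to $X^*$ in $C^r$ is stable of order $r$. Put $\bar R_j=R_j^Q+[-\delta,\delta]$. Fix an admissible $S$, and write $\omega=\tilde\omega^S$.

*Covering the levels.* For $j\in S$, every $x\in\bar R_j$ is crossed in the interior of an edge of $X^*$ that either satisfies (2.7) at that point or belongs to a $j$-excursion. A level led at an unmarked time is of the first kind. The excursions cover the levels led at marked times, the set $D_j$, and the $\delta$-neighborhoods of the ends of $R_j^Q$.

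Near such a crossing, $X_j^*$ has a smooth local inverse $\tau^*$. For $i\ne j$, the function $\phi_i^*=X_i^*\circ\tau^*$ is affine and takes values in $R_i^Q$. On a $j$-excursion it is constant.

By compactness, finitely many closed intervals $J$ cover $\bar R_j$, each with such an inverse defined on a neighborhood of $J$. For crossings of the first kind, take $J$ so small that $\omega_j$ is constant near $J$ and each $\omega_i$ is constant near $\phi_i^*(J)$.

For $Z$ close to $X^*$ in $C^1$, the corresponding inverse $\tau$ of $Z_j$ exists on $J$. The functions $\phi_i=Z_i\circ\tau$ satisfy

$$\phi_i(J)\subset\bar R_i,\qquad \omega_i(\phi_i(x))|\phi_i'(x)|\le\theta\,\omega_j(x)\qquad(x\in J,\ i\in S\setminus\{j\}), \tag{A.4}$$

with one $\theta<1$ for all the finitely many choices of $S$, $j$, and $J$. Fix $r$ with $p\theta^r\le1/2$. As $Z\to X^*$ in $C^r$, we have $\tau\to\tau^*$ and $\phi_i\to\phi_i^*$ in $C^r(J)$. Below, $o(1)$ refers to this limit and does not depend on $f$.

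*Bounding the derivatives.* Let $f$ be supported on $S$, and put $h=\mu+A_Zf$. Define

$$E=\max_{j\in S}\sup_{\bar R_j}\frac{|f_j^{(r)}|}{\omega_j^r},\qquad D=\max_{j\in S}\max_{1\le l\le r}\sup_{\bar R_j}|f_j^{(l)}| .$$

On each $J$,

$$h(\tau(x))=\mu+f_j(x)+\sum_{i\ne j}f_i(\phi_i(x)). \tag{A.5}$$

Differentiate $r$ times. The principal terms on the right are $f_j^{(r)}$ and $f_i^{(r)}(\phi_i)(\phi_i')^r$. Every other term there contains a derivative of some $\phi_i$ of order at least two, which is $o(1)$. Divide by $\omega_j(x)^r$ and use (A.4) to obtain

$$E\le C\|h\|_{C^r}+E/2+o(1)D. \tag{A.6}$$

Every gene $j$ has an excursion. Fix a level $x_j\in R_j^Q$ crossed by its middle edge. On this edge, all derivatives of orders $1,\dots,r$ of the $\phi_i$ are $o(1)$. Thus (A.5) also gives

$$|f_j^{(l)}(x_j)|\le C\|h\|_{C^r}+o(1)D,\qquad1\le l\le r. \tag{A.7}$$

Taylor's formula about $x_j$, together with (A.6) and (A.7), yields $D\le C\|h\|_{C^r}+o(1)D$. Hence $D\le C\|h\|_{C^r}$ for all $Z$ in a small ball around $X^*$.

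*Conclusion.* Take this ball small enough that $\|Z-X^*\|_\infty<\delta$. Then $Z_j(0)\in\bar R_j$ for every $j$, and at any time at most one coordinate $Z_j(t)$ lies outside $\bar R_j$. The bound on $D$ controls $f_i(Z_i(t))-f_i(Z_i(0))$ for all the other coordinates. The sum of these increments over all coordinates is $h(t)-h(0)$, so the remaining one is controlled too. This proves (2.3).

(ii) The coordinates of $Z$ and the target are bounded in $C^{\varrho+1}$, uniformly over $\mathcal F_\varrho$. Let $e_n$ be the largest supremum error of their $p+1$ smoothed estimates. For Hölder smoothness $\varrho+1$, equispaced design, and Gaussian errors, the local polynomial bound of Tsybakov (2009, Theorem 1.8) states that

$$\mathrm Ee_n^2=O\{(\log n/n)^{(2\varrho+2)/(2\varrho+3)}\},$$

uniformly over the Hölder ball.

Put $h=\hat\mu-\mu+A_Z(\hat f-f)$ and $H(t)=\int_0^th$. All components in $\mathcal F_\varrho$ are 1-Lipschitz. The criterion (2.9) is therefore at most $(1+q)e_n$ at the true parameter, and

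$$\|H\|_\infty\le2(1+q)e_n+1/n .$$

Since $\|H\|_{C^{\varrho+1}}\le C$, the Landau–Kolmogorov interpolation inequality gives

$$\|h\|_{C^r}\le C\|H\|_\infty^{(\varrho-r)/(\varrho+1)} .$$

The difference $\hat f-f$ has at most $2q$ nonzero components. Apply (2.3), square, and use Jensen's inequality. □

*Proof of Theorem 3.* By Theorem 1(i), every learnable trajectory has $\Lambda\ge1$. By Lemma A.1(i), so does every trajectory that is a limit of learnable ones. Conversely, each ball in Theorem 2(i) contains a polynomial curve, which is learnable by Theorem 2(ii). □

*Proof of Proposition 1.* Part (i) follows from Theorem 1(ii) and (4.1), with $\psi_j(x)=\pi\sqrt{1-x^2}/T_j$ on $[-1,1]$.

For (ii), the Borel–Cantelli lemma shows that almost every vector of half-periods satisfies

$$|e^{2\pi\mathrm imT_i/T_j}-1|\ge cm^{-2}\qquad(m\in\mathbb Z\setminus\{0\},\ i\ne j). \tag{A.8}$$

Let $f$ be supported on an admissible $S$, and take $r=4q$. The function $F_j(t)=f_j(\cos(\pi t/T_j))$ is even and has period $2T_j$. Hence $h=\mu+\sum_jF_j$ has the same $C^r$ norm on $[-1,1]$ as on $[0,1]$.

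Let $\nabla_iF(t)=F(t+2T_i)-F(t)$. For $j\in S$, put

$$\Phi_j=\prod_{i\in S\setminus\{j\}}\nabla_i\,h=\prod_{i\in S\setminus\{j\}}\nabla_i\,(\mu+F_j).$$

Because $\sum_{i\in S}T_i\le1$, the values of $\Phi_j$ on the full period $[-1,-1+2T_j]$ involve $h$ only on $[-1,1]$. For $m\ne0$, the $m$th Fourier coefficient of $\Phi_j$ is therefore at most $C|m|^{-r}\|h\|_{C^r[0,1]}$ in modulus.

By (A.8), the corresponding coefficient of $F_j$ is at most

$$C|m|^{2(|S|-1)-r}\|h\|_{C^r[0,1]}\le Cm^{-2}\|h\|_{C^r[0,1]}.$$

Summing over $m\ne0$ gives (2.3). □
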